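# Tight Bounds for Decomposing Traffic Matrices without Small Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** In TDMA satellite communication, an $n\times n$ traffic matrix has to be covered by a weighted sum of few permutation matrices whose total weight is close to the maximum row or column sum $t^*$. With $cn$ permutation matrices, the scaling heuristic of Rote and Vogel guarantees a relative excess of about $1/(2c-2)$. We determine how far this can be improved when every entry is at least $t^*/(\kappa n)$, for a fixed $\kappa>1$. If $\kappa+r<c<\kappa+r+1$ for an integer $r\ge0$, the best possible guarantee is of exact order $n^{-r}$ as $n\to\infty$. We also consider integer matrices with maximum row or column sum $u$ whose entries are at least a fixed integer $\mu\ge 0$. Their optimal total weight can be attained with $(u+\mu n)/(\mu+1)+O(1)$ permutation matrices. This extends two lemmas of Rote and Vogel ($\mu=0$ and $\mu=1$), and it is tight up to the additive constant for $(\mu+2)n\le u\le\mu n+(n-1)^2/4$.

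**Key Words:** Matrix decomposition problem, TDMA, Birkhoff decomposition, worst-case bounds, edge coloring, discrepancy.

## 1 Introduction

### 1.1 Background and Statement of the Problem

A satellite that connects $n$ stations by time-division multiple access runs through a sequence of switching modes, each of which is a permutation. The demands form a nonnegative $n\times n$ traffic matrix $T=(t_{ij})$. A *decomposition* of $T$ consists of permutation matrices $P^1,\dots,P^q$ and real weights $l_1,\dots,l_q\ge0$ with

$$T\le\sum_{k=1}^q l_kP^k .$$

Its *duration* is $d=\sum_k l_k$. We call rows and columns *lines*, and we write $t^*$, $u^*,\dots$ for the maximum line sums of $T$, $U,\dots$. Always $d\ge t^*$. The number $(d-t^*)/t^*$ is the *relative excess*, and a decomposition with $d=t^*$ is *duration-optimal*. Since switching takes time, one wants both $q$ and the excess to be small.

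We study how this trade-off depends on the smallest entry. A nonzero matrix $T$ is *$\kappa$-balanced* if all its entries are at least $t^*/(\kappa n)$. This holds, for example, if the largest entry is at most $\kappa$ times the smallest. We consider two worst-case quantities:

- $\varepsilon_\kappa(n,Q)$ is the supremum, over all $\kappa$-balanced $n\times n$ matrices, of the least relative excess attainable with at most $Q$ permutation matrices.
- $q(n,u,\mu)$, for $u\ge\mu n$, is the maximum of $q(U)$ over all integer $n\times n$ matrices $U$ with $u^*\le u$ and all entries at least $\mu$. Here $q(U)$ is the least number of matrices in a duration-optimal decomposition of $U$. We call $\mu$ the *floor*.

### 1.2 Related Results

The duration $t^*$ can always be reached with $n^2-2n+2$ matrices, see Inukai (1979) and Burkard (1985). Rote and Vogel (1993) round $T$ to a matrix $U$ of small integers and decompose $U$ duration-optimally. Their lemmas 1 and 4 state, for integer $u$, that

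$$q(n,u,0)\le u\qquad\text{and}\qquad q(n,u,1)\le\lceil (u+n)/2\rceil. \tag{1}$$

From the second bound they deduce that every matrix has a decomposition into at most $Q\ge n$ matrices with relative excess at most

$$\frac{n-1}{2Q-2n+1}. \tag{2}$$

The positivity of $U$ is a technical device in their proof. It is the starting point of the present paper.

The same problem arises for optical switches. Towles and Dally (2003) treat $Q=n$ and $Q=2n$, and Wu, Yeung, Hamdi, and Li (2009) treat general $Q$. Valls, Iosifidis, and Tassiulas (2020) prove that Birkhoff-type algorithms converge geometrically, at a guaranteed rate that deteriorates with $n$. For balanced matrices one can also halve the entries repeatedly, as is done in flow decomposition, cf. Cáceres et al. (2022) and lemma 4 below. This gains a factor of 2 in accuracy for about $n$ further matrices.

None of these guarantees tends to zero when $Q=cn$ and $n\to\infty$. We know of no earlier worst-case result of that kind for balanced matrices.

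### 1.3 Results and Overview

Our main result, theorem 4, is that for fixed $\kappa>1$, a fixed integer $r\ge0$ and fixed $c$,

$$\varepsilon_\kappa(n,cn)=\Theta(n^{-r})\qquad\text{if }\ \kappa+r<c<\kappa+r+1 .$$

For $1<c<\kappa+1$, the bound (2) can be improved by at most a constant factor. Beyond this threshold, every $n$ further matrices gain a factor of order $n$, and no more. For $\kappa=2$, for instance, the worst-case excess has order $1$ with $2.9n$ matrices, order $1/n$ with $3.1n$ matrices, and order $1/n^2$ with $4.1n$ matrices. In the last two cases (2) gives about 24% and 16%. The lower bounds hold for all decompositions, however they are computed.

In section 2 we show that the bounds (1) begin an infinite sequence. For every fixed integer floor $\mu\ge0$,

$$q(n,u,\mu)=\frac{u+\mu n}{\mu+1}+O(1)\qquad\text{if }\ (\mu+2)n\le u\le\mu n+(n-1)^2/4 .$$

An example shows that the greedy methods of Rote and Vogel can miss this bound by a factor proportional to $\mu$. Section 3 gives the construction for floors that grow like a power of $n$. Section 4 proves the matching lower bound and the main theorem. Section 5 lists what remains open.

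## 2 Fixed Floors

A matrix is *regular* if all its line sums are equal. The all-ones matrix is $E$, and $X(I,J)$ is the sum of the entries of $X$ in the rows $I$ and the columns $J$. We use four standard facts throughout the paper.

**(A)** A nonnegative integer matrix can be increased to a regular integer matrix with the same maximum line sum. This preserves the floor, so for upper bounds we may assume regularity.

**(B)** (König) A bipartite multigraph of maximum degree $g$ has an edge coloring with $g$ colors. In particular, a regular nonnegative integer matrix with line sum $g$ is a sum of $g$ permutation matrices.

**(C)** (Integrality of flows) If real numbers on the edges of a bipartite graph have an integer sum at every vertex, then each can be rounded up or down so that all these sums are preserved. Integers stay unchanged.

**(D)** (Max-flow min-cut) A nonnegative integer matrix $X$ dominates a regular nonnegative integer matrix with line sum $g$ if and only if $X(I,J)\ge g\,(|I|+|J|-n)$ for all $I$ and $J$.

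### 2.1 Grouping Entries of Equal Residue

Let $w=\mu+1$. We shall write each entry as a multiple of $w$ plus two pieces from $\{0,\dots,\mu\}$, so that all sizes occur about equally often in every line. For a single line this resembles the theorem of Hall (1952) on differences of two permutations of an abelian group. To treat all lines at once, we split them into groups, a device familiar from equitable edge coloring (de Werra (1971)).

**Lemma 1:** For every integer $w\ge2$ there is a constant $C$ such that the following holds for large $n$. Suppose that every position of an $n\times n$ matrix has one of $w$ types. Then each line can be partitioned into *groups* of $w$ positions of equal type and a *rest* of fewer than $w^2$ positions, so that every 0-1 matrix $X$ with exactly one 1 in each group dominates a regular 0-1 matrix with line sum $\lfloor n/w-C\rfloor$.

*Proof:* Independently for each line and each type, order the positions of this type at random and cut off groups of $w$ for as long as possible. All line sums of $X$ are then within $w^2$ of $n/w$. We claim that there is a $\gamma=\gamma(w)>0$ such that, with probability tending to 1, every such $X$ satisfies

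$$X(I,J)\ge\gamma n|I|\qquad\text{whenever } |I|\le|J| \text{ and } |I|+|J|>n. \tag{3}$$

If $|I|\le n/(2w)$, fewer than $n/(2w)$ columns lie outside $J$. Then every row has at least $n/(2w)-w^2$ ones in $J$, and (3) holds.

Let $|I|>n/(2w)$, and fix a row in $I$. We have $|J|>n/2$. The types that have less than a quarter of their positions in $J$ contribute fewer than $n/4$ positions to $J$. Hence some type has $f\ge n/(4w)$ positions in $J$ and at most $4f$ positions in the whole row. Its first $\lfloor n/(8w^2)\rfloor$ groups use at most $f/2$ positions. While they are drawn, each new position lies in $J$ with conditional probability at least $1/8$.

The number of row groups inside $I\times J$ therefore dominates a binomial variable with $|I|\lfloor n/(8w^2)\rfloor$ trials and success probability $8^{-w}$. By Chernoff's bound, this variable reaches half its mean except with probability $e^{-\Omega(n^2)}$. There are only $4^n$ pairs $(I,J)$, and every group contains a 1. This proves the claim. We fix groups for which both (3) and its transposed version hold.

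Now we check (D). Let $s=|I|+|J|-n>0$, and assume $|I|\le|J|$ by symmetry. Subtracting the column sums outside $J$ from the row sums in $I$, and then using (3), we get

$$X(I,J)\ge\frac{sn}{w}-2w^2|I|\ge\frac{sn}{w}-\frac{2w^2}{\gamma n}X(I,J).$$

Hence $X(I,J)\ge s\,(n/w-2w/\gamma)$, and we can take $C=2w/\gamma$. ■

### 2.2 The Number of Matrices

The lower bound below uses a block that every permutation must meet, as in Marcus and Ree (1959).

**Theorem 1:** For every integer $\mu\ge0$ there is a constant $C_\mu$ such that, for all $n$ and all $u\ge\mu n$,

$$q(n,u,\mu)\le\frac{u+\mu n}{\mu+1}+C_\mu .$$

If $u$ is an integer with $(\mu+2)n\le u\le\mu n+(n-1)^2/4$, then

$$q(n,u,\mu)\ge\frac{u+\mu(n-1)}{\mu+1}.$$

*Proof:* Put $w=\mu+1$.

*Upper bound.* By (1) and the bound $n^2-2n+2$, we may assume that $\mu\ge1$ and that $n$ is large. Let $U$ be regular and let $V=U-\mu E$. After subtracting at most $\mu$ permutation matrices dominated by $V$, we may assume that $w$ divides $v^*$. Give position $(i,j)$ the type $\xi=v_{ij}\bmod w$ and apply lemma 1.

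Form a bipartite graph whose vertices are the groups and the rests. Each position is an edge, joining the part of its row and the part of its column in which it lies. The numbers $v_{ij}/w$ have an integer sum in every group and in every line, hence also in every rest. By (C) we round them to a regular matrix $Z$ with line sum $v^*/w$. In a group of type $\xi$, exactly $\xi$ entries are increased.

For each type $\xi$, we color the increased positions with $0,\dots,\xi-1$ and the other positions with $\xi,\dots,\mu$, so that no color is repeated in a group. This is possible by (B), after the rests have been split into vertices of degree one. Let $\theta_{ij}$ be the color of $(i,j)$.

We have $u_{ij}-\theta_{ij}=v_{ij}+w-1-\theta_{ij}$, and $\theta_{ij}<\xi$ holds exactly at the increased positions. Thus $\lfloor(u_{ij}-\theta_{ij})/w\rfloor=z_{ij}$, that is,

$$u_{ij}=wz_{ij}+\theta_{ij}+\theta'_{ij}\qquad\text{with } 0\le\theta'_{ij}\le\mu .$$

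Within a group, $\theta$ takes every value once. So does $\theta'$, because $\theta+\theta'$ is constant modulo $w$ there.

For $k=1,\dots,\mu$, apply lemma 1 to the indicator matrices of $\theta_{ij}=k$ and of $\theta'_{ij}=k$. Each yields $g=\lfloor n/w-C\rfloor$ permutation matrices, which we use with weight $k$. We decompose $Z$ with weight $w$. What remains is a regular nonnegative integer matrix with line sum $\mu n-g\mu w\le\mu w(C+1)$, and we decompose it with weight 1. The total number of matrices is at most

$$\mu+\frac{u-\mu n}{w}+\frac{2\mu n}{w}+\mu w(C+1).$$

*Lower bound.* The hypothesis implies $n\ge10$. Let $a=\lfloor n/2\rfloor$. Call the first $a-1$ columns *left* and the others *right*. We define $U$ as follows.

- The first $a$ rows have the entry $w$ in all right columns. Each of these rows needs $u-w(n-a+1)\ge w(a-1)$ further units to reach the sum $u$. We deal these units cyclically to the left columns, continuing the cycle from one row to the next.
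- The last row has the entry $\mu+2$ everywhere except in the last column, where it has $u-(n-1)(\mu+2)\ge\mu+2$.
- All other entries are $\mu$.

All entries are at least $\mu$, and all rows and right columns have sum at most $u$. The sums of the left columns differ by at most one, and their total is

$$a\bigl(u-w(n-a+1)\bigr)+(a-1)\bigl(\mu(n-a)+2\bigr).$$

This is at most $(a-1)u$ if and only if $u\le\mu n+a(n-1-a)+2$, which follows from the hypothesis. Hence $u^*=u$.

A duration-optimal decomposition covers every row of sum $u$ exactly. Every permutation matrix has a 1 in one of the first $a$ rows and a right column, so every weight is at most $w$. The last row therefore requires at least

$$2(n-1)+\frac{u-(n-1)(\mu+2)}{w}=\frac{u+\mu(n-1)}{w}$$

matrices. ■

### 2.3 The Greedy Methods

On a regular matrix, methods II and III of Rote and Vogel always subtract a permutation matrix of the largest possible weight. So does the heuristic of Dufossé and Uçar (2016). The following example has the block shape of the $7\times7$ matrix in section 2.5 of Rote and Vogel. A similar mechanism defeats greedy flow decomposition, see Cáceres et al. (2022).

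**Example 1:** Let $n=2m-1\ge5$, $1\le\mu\le m$, and $L=\mu+2$. Let $R$ be a regular $m\times m$ 0-1 matrix with line sum $\mu$, and put

$$U=\begin{bmatrix}LE+R&\mu E\\ \mu E&L(E+\mathrm{Id})\end{bmatrix},$$

with diagonal blocks of orders $m$ and $m-1$. This matrix is regular, and $u^*=(n+1)(\mu+1)$. For fixed $\mu$, theorem 1 gives $q(U)\le2n+O(1)$.

A weight above $\mu$ is possible only for a block-diagonal permutation. Hence the first greedy step has weight $L+1$ and uses the diagonal of the lower block. The next $m-2$ steps have weight $L$, since the untouched positions form a regular pattern in each diagonal block. One step of weight $L-1$ follows.

Now the lower block is zero. Each row of the upper block has sum $\mu$, and its entries are 0 or 1 except for at most one 2. So this block has at least $m(\mu-1)$ nonzero entries, and every further permutation meets it only once. However ties are broken, the greedy methods use at least $m\mu=\mu(n+1)/2$ matrices. ●

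## 3 Large Floors

When $\mu$ grows with $n$, a line may contain no two entries of equal residue, and grouping fails. We choose a power $w=b^r$ below $\mu$ and proceed in *rounds* of the following form.

(a) Set aside a sparse, well-connected set $H$ of positions.

(b) Write every other entry as a *shift*, plus $r$ digits in base $b$, plus a multiple of $w$. Choose the shifts so that each kind of piece occurs about equally often in all lines.

(c) Make these numbers exactly equal by taking further pieces from the entries in $H$.

(d) Remove the multiples of $w$, so that only entries in $H$ remain.

Reserving a structure that later corrects small errors is the idea of the absorbing method, cf. Rödl, Ruciński, and Szemerédi (2006). We identify a 0-1 matrix with the set of its ones.

### 3.1 Three Tools: Expanders, Rounding, Halving

A *demand* assigns a real number to each line, with the same total on the rows as on the columns. A *mixer* is a regular 0-1 matrix $H$ with line sum 12 such that every demand with values in $[-2,2]$ is the vector of line sums of a real matrix $\Phi$ with $-H\le\Phi\le H$. Scaling and adding gives:

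**(M)** If $H$ is a sum of $K$ disjoint mixers and $\tau>0$, then every demand bounded by $2K\tau$ in absolute value is the vector of line sums of some $\Phi$ with $-\tau H\le\Phi\le\tau H$.

**Lemma 2:** For large $n$ there are $\lfloor n/288\rfloor$ disjoint $n\times n$ mixers.

*Proof:* By Friedman (2008), for all large $n$ there is a simple 12-regular graph on $n$ vertices whose eigenvalues, except the largest, have absolute value at most $2\sqrt{11}+o(1)<8$. Let $H$ be its adjacency matrix, and regard $H$ as a bipartite graph on the $2n$ lines. The second largest eigenvalue of this graph is at most 8. By the eigenvalue bound for cuts (Alon and Milman (1985)), at least

$$(12-8)\frac{|S||\bar S|}{2n}\ge2\min\{|S|,|\bar S|\}$$

edges leave any vertex set $S$. If the rows supply and the columns receive the amounts given by a demand in $[-2,2]$, the net supply of $S$ is at most the right-hand side. Hence there is a flow with capacity 1 in either direction on each edge. Thus $H$ is a mixer, and it remains one when its rows are permuted.

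Suppose that $K\le n/288$ disjoint mixers with sum $H'$ have been placed. A row of $H$ shares a column with at most $144K\le n/2$ rows of $H'$, and conversely. By the marriage theorem, the rows of $H$ can be permuted to make it disjoint from $H'$. ■

The next lemma is a known variant of the theorem of Beck and Fiala (1981), cf. Bárány and Grinberg (1981). We include the short proof.

**Lemma 3:** Suppose that each of finitely many items has $N$ options. Certain sets of options are called *counters*, and each option lies in at most $t$ counters. Then one option per item can be chosen so that, in every counter $S$, the number of chosen options is within $2t$ of $|S|/N$.

*Proof:* Give each option a variable with initial value $1/N$. We keep the sum over each item equal to 1. Suppose that $f>0$ variables are fractional. At most $f/2$ items contain such a variable, and fewer than $f/2$ counters contain more than $2t$ of them. So we can move the fractional variables, preserving the sums of these items and counters, until one of them reaches 0 or 1. We repeat this step. The sum of a counter changes only after at most $2t$ of its variables are left fractional. ■

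The third tool iterates the halving step behind the second bound in (1).

**Lemma 4:** Let $G$ be a regular 0-1 matrix with line sum $D$, and let $k\ge0$ be an integer. If a regular integer matrix $U\ge(2^k-1)G$ vanishes outside $G$, then $q(U)\le u^*/2^k+k(D+1)$.

*Proof:* For $k=0$ use (B). For $k\ge1$, let $V=U-(2^k-1)G$. If its line sum is odd, remove a permutation matrix from $V$. Round $V/2$ to $V'$ by (C), and put $U'=V'+(2^{k-1}-1)G$. Since $2V'\le V+G$, the regular matrix $U-2U'$ is nonnegative. Its line sum is at most $D+1$. We apply (B) to it and induction to $U'$. ■

### 3.2 One Round: Shifted Digits

A single shift from a short list makes each of the $r$ digits nearly uniform, whatever the entry is. The digits need not be independent, and this is why the list can be much shorter than $b^r$.

**Lemma 5:** Let $b\ge2$ and $r,L\ge1$ be integers. Put $w=b^r$, $N=Lb+1$, and $\theta_s=\lceil sw/N\rceil$ for $s=1,\dots,N$. For an integer $x\ge w$, write

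$$x=\theta_s+\sum_{k=0}^{r-1}v_kb^k+zw\qquad\text{with integers } 0\le v_k<b,\ z\ge0. \tag{4}$$

Then for each $k$ and each $v\in\{0,\dots,b-1\}$, the proportion of indices $s$ with $v_k=v$ is within $1/N$ of $1/b$. Moreover, the average of the $\theta_s$ is at least $(w+1)/2$.

*Proof:* We have $x-\theta_s=\lfloor x-sw/N\rfloor$. Thus $v_k=v$ if and only if the fractional part of

$$\frac{x}{b^{k+1}}-\frac{s\,b^{r-k-1}}{N}$$

lies in $[v/b,(v+1)/b)$. Since $b$ is prime to $N$, these fractional parts are $N$ equally spaced points on the circle. The interval contains $L$ or $L+1$ of them, and $L/N\le1/b\le(L+1)/N$. The last claim holds because $\theta_s+\theta_{N+1-s}$ is an integer greater than $w$. ■

**Lemma 6:** For every integer $r\ge1$ there is a constant $B_r$ with the following property. Let $G$ be a regular 0-1 matrix with line sum $D$. Let $U$ be a regular integer matrix that vanishes outside $G$ and is at least $\mu$ on $G$, where $\mu$ is real. Let $b$ be an integer with $2\le b\le D$ and $w=b^r<\mu$, and put $\lambda=(\mu-w)/3$. Let $H\le G$ be a sum of $K$ disjoint mixers, where

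$$K\ge B_r\sqrt{Db}\cdot\mu/\lambda. \tag{5}$$

Then one can subtract at most $u^*/w+rD$ weighted permutation matrices from $U$ so that the remainder is a regular integer matrix which vanishes outside $H$, is at least $\lambda$ on $H$, and has line sum at most $12K\mu$.

*Proof:* Step (a) is given by $H$. Let $D'=D-12K$.

*Step (b).* Use lemma 5 with $L=\lceil\sqrt{D/b}\,\rceil$, so that $\sqrt{Db}\le N\le3\sqrt{Db}$. There are $N+rb$ *kinds* of pieces:

- the shifts $s$, with *size* $\theta_s$ and *share* $1/N$;
- the digits $(k,v)$, with size $vb^k$ and share $1/b$.

All sizes are at most $w$. The shares sum to $r+1$. By lemma 5,

$$\sum_{\text{kinds}}\text{size}\cdot\text{share}\ \ge\ \frac{w+1}2+\frac{w-1}2=w. \tag{6}$$

The positions of $G-H$ are the items in lemma 3, and their options are the $N$ representations (4). For each line and each kind, the options in that line which contain a piece of that kind form a counter. Thus $t=2(r+1)$. We choose the representations by lemma 3.

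For a given kind, let $X$ be the 0-1 matrix of the positions that receive it, and let $g=\lceil D'\cdot\text{share}\rceil$. The line sums of $X$ are within $h$ of $g$, where $h=4r+5$ for a shift and $h=4r+5+\lceil D/N\rceil$ for a digit. The sum $K_1$ of all these numbers $h$ satisfies

$$K_1\le(4r+6)(N+rb)+rbD/N\le\bigl((4r+6)(r+3)+r\bigr)\sqrt{Db}.$$

Take $B_r$ to be seven times the last coefficient. Then (5) implies that $K_2=K-K_1$ is at least $6K_1\mu/\lambda$. Split $H=H_1+H_2$ into $K_1$ and $K_2$ mixers.

*Step (c).* Give each kind $h$ mixers of its own from $H_1$, and call their sum $H'$. Apply (M) with $\tau=1/2$ to the demand "$g$ minus the line sum of $X$", and round $H'/2+\Phi$ by (C). This gives a 0-1 matrix $X'\le H'$ such that $X+X'$ is regular with line sum $g+6h$. We decompose $X+X'$ by (B) and subtract its permutation matrices from $U$, weighted with the size of the kind.

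Altogether this takes at most $(r+1)D'+7K_1$ matrices. By (6), their total weight is at least $D'w$. The remainder $W$ is therefore regular with a line sum $\omega\le u^*-D'w$. Outside $H$, its entries are nonnegative multiples of $w$. On $H_1$ they are at least $\mu-w=3\lambda$, since each has lost at most one piece. On $H_2$ they are at least $\mu$.

*Step (d).* We construct a regular real matrix $Y$ that vanishes outside $H$. On $H_1$, let $Y_{ij}$ be the least number $\ge\lambda$ that is congruent to $W_{ij}$ modulo $w$. Then $Y_{ij}\le W_{ij}$ and $Y_{ij}<\lambda+w<\mu$. Let $y_\ell$ be the sum of these numbers in line $\ell$.

Choose $\sigma\in[0,w)$ so that $\omega-12K_2(w+2\lambda)-\sigma$ is an integer multiple of $w$. The numbers $\sigma-y_\ell$ form a demand, and

$$|\sigma-y_\ell|\le12K_1\mu\le2K_2\lambda .$$

Realize this demand on $H_2$ by (M) with $\tau=\lambda$, and put $Y_{ij}=w+2\lambda+\Phi_{ij}$ there. These entries lie in $[w+\lambda,\mu]$.

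Now $Y\le W$, and $Y$ is regular with line sum $12K_2(w+2\lambda)+\sigma$. This sum is at most $12K\mu$, because no entry of $Y$ exceeds $\mu$. The matrix $(W-Y)/w$ is nonnegative and regular, its line sum is an integer, and it is integral outside $H_2$. Round it to $Z$ by (C). Then $W-wZ$ has the same line sums as $Y$, agrees with $Y$ outside $H_2$, and is at least $\lambda$ on $H_2$. It is the required remainder.

The matrix $Z$ takes at most $\omega/w\le u^*/w-D'$ permutation matrices. The total is at most $u^*/w+rD'+7K_1\le u^*/w+rD$. ■

### 3.3 The Complete Construction

Two rounds shrink the support so far that halving can finish the job with $o(n)$ matrices.

**Theorem 2:** For every integer $r\ge1$ and every $\alpha>0$ there is a $\beta>0$ such that, for all large $n$, all integers $\mu$ with $1\le\mu\le\beta n^r$, and all $u\ge\mu n$,

$$q(n,u,\mu)\le(1+\alpha)\frac u\mu+rn .$$

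*Proof:* Choose constants $p$, $\eta$, $\beta$ in this order, with $0<p<1/2$, $0<\eta\le1/288$, $0<\beta\le1$, and

$$\frac1{1-2p}\le1+\frac\alpha2,\qquad 12\eta\Bigl(\frac{12}p+2r\Bigr)\le\frac\alpha4,\qquad \frac{3B_r\beta^{1/(2r)}}p\le\frac\eta2 .$$

Since $u/\mu\ge n$, theorem 1 settles any bounded range of $\mu$. So we may assume that $\mu$ is large in terms of $r$ and $p$. Let $U$ be regular, and let $H$ be a sum of $K=\lfloor\eta n\rfloor$ disjoint mixers from lemma 2.

*First round.* Take $G=E$ and $b=\lfloor((1-p)\mu)^{1/r}\rfloor$. Then $2\le b\le\beta^{1/r}n$ and $(1-2p)\mu\le b^r\le(1-p)\mu$. Thus $\lambda\ge\mu_1:=p\mu/3$, and (5) holds by the choice of $\beta$. Lemma 6 uses at most $(1+\alpha/2)u/\mu+rn$ matrices. The remainder is at least $\mu_1$ on $H$ and has line sum at most $12K\mu$.

*Second round.* Apply lemma 6 to this remainder with $G=H$, $D=12K$, floor $\mu_1$, and $2r$ digits in base $b_1=\lfloor(\mu_1/2)^{1/(2r)}\rfloor$. We have $2\le b_1\le\sqrt n\le D$ and $\mu_1/4\le b_1^{2r}\le\mu_1/2$. Hence the new $\lambda$ is at least $\mu_1/6$, and $K'=\lceil6B_{2r}n^{3/4}\rceil$ of the $K$ mixers suffice for (5). The number of matrices is at most

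$$4D\mu/\mu_1+2rD=(12/p+2r)D\le\alpha n/4 .$$

*Halving.* The new remainder has $12K'$ nonzero entries per line, each at least $\mu_1/6$. Its line sum is at most $12K'\mu_1$. Lemma 4 with $k=\lfloor\log_2(\mu_1/6)\rfloor$ decomposes it into at most $144K'+k(12K'+1)=O(n^{3/4}\log n)$ matrices. For large $n$ this is at most $\alpha n/4$.

Adding the three contributions and using $n\le u/\mu$ gives the theorem. ■

## 4 The Lower Bound

We combine two obstructions in one row. Most of its entries will need at least $r+2$ matrices each, because they cannot all be approximated by sums of $r+1$ weights. Its few large entries will need about $(\kappa-1)n$ further matrices, because a block of small entries keeps the weights down.

### 4.1 Numbers with Few Short Representations

The following counting argument is in the spirit of Erdős and Newman (1977), who showed that most sets of integers have no small additive basis. There are too many weight vectors for a direct count, so we count small samples of them.

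**Lemma 7:** Fix an integer $r\ge0$ and reals $c>0$ and $0<\eta<1/4$. Let $\gamma>0$ be a sufficiently small constant, let $n$ be large, and put $\tau=\gamma n^{-r}$ and $a=\lfloor\eta n\rfloor$. Then there are $x_1,\dots,x_a\in[1+\eta,1+2\eta]$ with the following property. For any nonnegative $l_1,\dots,l_q$ with $q\le cn$, there is an $i$ such that every family of pairwise disjoint index sets $S$ with

$$|S|\le r+1\qquad\text{and}\qquad x_i\le\sum_{k\in S}l_k\le x_i+\tau \tag{7}$$

has fewer than $\eta n$ members.

*Proof:* Put $p=(2/(\eta n))^{1/(r+1)}$ and $M=\lceil2cnp\rceil=O(n^{r/(r+1)})$. A *list* is a sequence of $M$ multiples of $\tau$ in $[0,2]$. It *hits* $x$ if a sum of at most $r+1$ of its terms is within $(r+1)\tau$ of $x$.

Choose the $x_i$ independently and uniformly from $[1+\eta,1+2\eta]$. A fixed list hits $x_i$ with probability at most $2(r+1)\tau(M+1)^{r+1}/\eta$. Since $(M+1)^{r+1}=O(n^r)$, this is at most $1/16$ for small $\gamma$. The list then hits at least half of the $x_i$ with probability at most $2^a16^{-a/2}=2^{-a}$. There are at most $(2/\tau+1)^M=e^{o(n)}$ lists. Hence we can fix the $x_i$ so that every list hits fewer than half of them.

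Suppose that for some weights every $x_i$ has at least $\eta n$ disjoint sets (7). Keep each index $k$ independently with probability $p$. The probability that none of the sets for $x_i$ is kept entirely is at most $(1-p^{r+1})^{\eta n}\le e^{-2}$. By Markov's inequality, this happens for more than half of the $i$ with probability at most $2e^{-2}<1/2$. More than $M$ indices are kept with probability at most $1/2$.

Thus there are at most $M$ indices that include a set (7) for at least half of the $x_i$. The weights in these sets are at most $1+2\eta+\tau\le2$. Round them down to multiples of $\tau$ and add zeros to obtain a list. This list hits at least half of the $x_i$, a contradiction. ■

### 4.2 The Matrix

**Theorem 3:** Let $\kappa>1$, let $r\ge0$ be an integer, and let $0<c<\kappa+r+1$. There is a $\delta>0$ such that for all large $n$ there is an $n\times n$ matrix $T$ with smallest entry 1 and $t^*=\kappa n$ for which every decomposition into at most $cn$ matrices has relative excess greater than $\delta n^{-r}$.

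*Proof:* Choose $0<\eta<1/4$ so small that $1+3\eta\le\kappa$ and

$$(r+2)(1-3\eta)+\frac{\kappa-1-3\eta}{1+2\eta}>c. \tag{8}$$

Take $\gamma\le\eta/(4\kappa)$, $\tau$, $a$ and $x_1,\dots,x_a$ from lemma 7. Put $s=\lfloor\eta a/(2\kappa)\rfloor$, so that $\tau\le s/a$ for large $n$. Call the first $a-s$ columns *left* and the other $m=n-a+s\ge(1-\eta)n$ columns *right*. Define

$$t_{ij}=\begin{cases}(\kappa n-mx_i)/(a-s)&\text{if } i\le a\text{ and } j\text{ is left},\\ x_i&\text{if } i\le a\text{ and } j\text{ is right},\\ 1&\text{if } i>a.\end{cases}$$

Since $1\le x_i\le\kappa$, all entries are at least 1, and the right columns have sum at most $\kappa n$. The first $a$ rows have sum $\kappa n$, and the other rows have sum $n$. A left column has sum at most $a(\kappa n-m(1+\eta))/(a-s)+n-a$. This is at most $\kappa n$ if and only if

$$s\kappa n\le am(1+\eta)-(a-s)(n-a).$$

The right-hand side is at least $\eta am\ge\eta an/2\ge s\kappa n$. Hence $t^*=\kappa n$.

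Suppose that a decomposition has $q\le cn$ and $d-t^*\le\eta\tau n$. Call the entries of $\sum_kl_kP^k-T$ the *surpluses*. They are nonnegative, and in each of the first $a$ rows they sum to $d-t^*$.

Every $P^k$ has at least $s$ ones in the upper right block, whose entries are at most $1+2\eta$. The surplus at a position of this block is at least the sum of $\max\{l_k-1-2\eta,0\}$ over the matrices that use it. Therefore

$$\sum_{k=1}^q\max\{l_k-1-2\eta,0\}\le\frac as\,\eta\tau n\le\eta n. \tag{9}$$

Now let $i$ be the index that lemma 7 provides for $l_1,\dots,l_q$. Different positions of row $i$ are used by disjoint sets of matrices. Among its right positions, at most $\eta n$ have surplus greater than $\tau$. By lemma 7, fewer than $\eta n$ of the others are used by at most $r+1$ matrices. So the right positions of this row account for at least $(r+2)(1-3\eta)n$ matrices.

The matrices that meet row $i$ in a left column have total weight at least $\kappa n-mx_i\ge(\kappa-1-2\eta)n$. By (9), their number is at least $(\kappa-1-3\eta)n/(1+2\eta)$.

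Together with (8), these two counts give $q>cn$, a contradiction. The theorem follows with $\delta=\eta\gamma/\kappa$. ■

### 4.3 The Worst-Case Trade-off

The scaling step of Rote and Vogel carries each of the last two theorems over to the other version of the problem.

**Theorem 4:** Fix $\kappa>1$ and an integer $r\ge1$, and let $n\to\infty$.

(a) For fixed $c$ with $1<c<\kappa+1$, we have $\varepsilon_\kappa(n,cn)=\Theta(1)$.

(b) For fixed $c$ with $\kappa+r<c<\kappa+r+1$, we have $\varepsilon_\kappa(n,cn)=\Theta(n^{-r})$.

(c) If $\mu=\mu(n)$ is an integer with $\mu/n^{r-1}\to\infty$ and $\mu/n^r\to0$, then
$$q(n,\kappa\mu n,\mu)=(\kappa+r+o(1))\,n .$$

*Proof:* The lower bounds in (a) and (b) are theorem 3. The upper bounds in (a) and (c) are (2) and theorem 2, respectively.

For the remaining two bounds, let $T$ be a matrix with all entries at least 1, and put $u_{ij}=\lceil\mu t_{ij}\rceil$. Then $U$ has floor $\mu$, and $u^*\le\mu t^*+n$. Dividing a duration-optimal decomposition of $U$ by $\mu$ gives a decomposition of $T$ with relative excess at most $1/\mu$.

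In (b), scale the given $\kappa$-balanced matrix so that $t^*=\kappa n$. Its entries are then at least 1. Choose $\alpha>0$ with $(1+\alpha)\kappa+r<c$, and take $\mu=\lfloor\beta n^r\rfloor$ with $\beta$ from theorem 2. For large $n$ we get $q(U)\le(1+\alpha)(\kappa+1/\mu)n+rn\le cn$, and the excess is $O(n^{-r})$.

In (c), let $1<\kappa'<\kappa$ and $0<c<\kappa'+r$. Take $T$ from theorem 3 with the parameters $\kappa'$, $r-1$ and $c$. For large $n$ we have $u^*\le\kappa'\mu n+n\le\kappa\mu n$ and $1/\mu<\delta n^{-(r-1)}$. Hence $q(U)>cn$. Since $c$ can be arbitrarily close to $\kappa+r$, the claim follows. ■

## 5 Conclusion

For $\kappa$-balanced traffic, $n+\kappa n$ switching modes are the threshold at which the worst-case excess starts to vanish. Some assumption on the traffic is necessary for this: theorem 3 with $r=0$ and large $\kappa$ shows that no fixed multiple of $n$ suffices for all matrices.

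Above the threshold, the rounding step of Rote and Vogel already gives the optimal order of magnitude, provided that the integer matrix is decomposed as in section 3. The whole improvement over (2) comes from the decomposition step. Theorem 4(c) also shows where the formula $(u+\mu n)/(\mu+1)$ ends. For $u=\kappa\mu n$ it stays asymptotically correct when $1\ll\mu\ll n$, and it is too small by about $n$ when $n\ll\mu\ll n^2$.

Our results are asymptotic and the constants are large, so we make no claim for networks of practical size. Two questions remain open. At the breakpoints $c=\kappa+r$ with $r\ge1$, we know only that the order of the excess lies between $n^{-r}$ and $n^{-r+1}$. Also, our constant $C_\mu$ in theorem 1 is exponential in $\mu$, and we do not know whether a linear one is possible.

## References

Alon N, Milman VD (1985) $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* 38:73–88

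Bárány I, Grinberg VS (1981) On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41:1–9

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Appl. Math.* 3:1–8

Burkard RE (1985) Time-slot assignment for TDMA-systems. *Computing* 35:99–112

Cáceres M, Cairo M, Grigorjew A, Khan S, Mumey B, Rizzi R, Tomescu AI, Williams L (2022) Width helps and hinders splitting flows. arXiv:2207.02136

de Werra D (1971) Equitable colorations of graphs. *Rev. Française Informat. Recherche Opérationnelle* 5(R-3):3–8

Dufossé F, Uçar B (2016) Notes on Birkhoff–von Neumann decomposition of doubly stochastic matrices. *Linear Algebra Appl.* 497:108–115

Erdős P, Newman DJ (1977) Bases for sets of integers. *J. Number Theory* 9:420–425

Friedman J (2008) A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, no. 910

Hall M (1952) A combinatorial problem on abelian groups. *Proc. Amer. Math. Soc.* 3:584–587

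Inukai T (1979) An efficient SS/TDMA time slot assignment algorithm. *IEEE Trans. Comm.* COM-27:1449–1455

Marcus M, Ree R (1959) Diagonals of doubly stochastic matrices. *Quart. J. Math.* 10:296–302

Rödl V, Ruciński A, Szemerédi E (2006) A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15:229–251

Rote G, Vogel A (1993) A heuristic for decomposing traffic matrices in TDMA satellite communication. *ZOR – Methods and Models of Operations Research* 38:281–307

Towles B, Dally WJ (2003) Guaranteed scheduling for switches with configuration overhead. *IEEE/ACM Trans. Networking* 11:835–847

Valls V, Iosifidis G, Tassiulas L (2020) Birkhoff's decomposition revisited: sparse scheduling for high-speed circuit switches. arXiv:2011.02752

Wu B, Yeung KL, Hamdi M, Li X (2009) Minimizing internal speedup for performance guaranteed switches with optical fabrics. *IEEE/ACM Trans. Networking* 17:632–645
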